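\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\AND}{\mathbin{\mathsf{AND}}}
\newcommand{\UNION}{\mathbin{\mathsf{UNION}}}
\newcommand{\OPT}{\mathbin{\mathsf{OPT}}}
\newcommand{\DIFF}{\mathbin{\mathsf{DIFF}}}
\newcommand{\ev}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\tp}[1]{\langle #1\rangle}
\newcommand{\inv}{{}^{\wedge}\!}
\newcommand{\cst}[1]{\mathsf{#1}}
\newcommand{\Var}{\mathtt{V}}
\newcommand{\SBV}{\mathtt{SBV}}
\newcommand{\CBV}{\mathtt{CBV}}
\newcommand{\Web}{\mathrm{Web}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Has}{\mathit{Has}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\bind}[2]{[#1\!\leftarrow\!\cst{#2}]}
\newtheorem{fact}{Fact}

\begin{document}
\title{An Expressively Complete Syntax for\\ Web-Safe SPARQL Property Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A SPARQL query is \emph{Web-safe} if its result under the context-based semantics of Hartig and Pirr\`o can be computed on every finite Web of Linked Data by finitely many lookups. Syntactic tests for this property reject some feasible queries, so a language built on such a test might lose expressive power. We show that nothing has to be lost. For SELECT queries over AND, UNION, arbitrarily nested OPT and property paths, we give a rewriting into a simple decidable class of Web-safe queries that follow links only forward. A query is Web-safe if and only if it is equivalent to its rewriting, multiplicities included. We also show that this result depends on the full Kleene star. If starred expressions may mention only a bounded number of predicates and no negated property set, and in particular if there is no star, then no recursively enumerable set of Web-safe queries of that kind expresses all of them.
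\end{abstract}

\section{Introduction}

Linked Data is published in RDF documents that are retrieved by looking up IRIs and that mention further IRIs. A query engine can therefore start from the IRIs in a query and discover its data along the way. However, it cannot list the Web, and it cannot find out who links to a given resource. Any query language for this setting has to respect these limits.

Hartig and Pirr\`o~\cite{HP15} proposed SPARQL with \emph{property paths} (PPs)~\cite{SPARQL} as the basis of such a language. Under their \emph{context-based semantics}, a triple counts only if it is found by looking up its subject. Some queries, such as the one for everybody who knows Tim, cannot be answered completely under this semantics. Those that can are called \emph{Web-safe}. Hartig and Pirr\`o gave a syntactic test for Web-safeness, observed that it rejects some Web-safe patterns, and asked whether an exact decidable test exists.

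For the design of a language, a related question matters more. The relational calculus has no exact safety test~\cite{DiPaola}. This does no harm, because each domain-independent query can be written in a syntactically safe form~\cite{AHV}. We therefore ask: \emph{``Is there a decidable class of Web-safe queries in which every Web-safe query can be expressed?''} and \emph{``Which features of SPARQL does this take?''} We work with the graph patterns, the multiset semantics and the finite Webs of~\cite{HP15}. We add an outermost SELECT clause, and we let paths of length zero match at the constants of the query. Our contributions are the following.

\begin{enumerate}
\item We define \emph{forward queries}, which use no inverse and start every path at a term that is already known. All of them are Web-safe. We give a rewriting that turns every Web-safe query into an equivalent forward query, with no restriction on the use of OPT (Theorem~\ref{thm:complete}). The rewritten pattern passes the test of~\cite{HP15}. Thus, up to equivalence of SELECT queries, that test misses no Web-safe query.
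\item We show that no such theorem holds if the number of predicates under a Kleene star is bounded and negated property sets are excluded there (Theorem~\ref{thm:nosyntax}). Every recursively enumerable set of such Web-safe queries misses, up to equivalence, a Web-safe pattern made of triple patterns, AND and OPT. As a by-product, there is no exact decidable test.
\end{enumerate}

\noindent
Property paths thus do more than add navigation. Without them, the feasible queries of the language cannot be captured by any syntax. With them, they can.

The classical proof of a result like Theorem~\ref{thm:complete} restricts the query to the accessible data. That proof is not available here, because SPARQL cannot confine a two-way path to the reachable part of the Web (Corollary~\ref{cor:relativize}). We go in the opposite direction. A Web-safe query does not notice what the unreachable part of the Web contains, so we may pretend that this part is a single document that links to everything. In such a Web, backward navigation is so easy that forward paths can describe it.

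Section~\ref{sec:related} discusses related work and Section~\ref{sec:framework} sets up the framework. Section~\ref{sec:complete} presents the complete syntax, Section~\ref{sec:restricted} the impossibility result, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}

The computability of Web queries was studied by Abiteboul and Vianu~\cite{AV} and, for SPARQL over Linked Data, by Hartig~\cite{Hartig12}. Web-safeness of PP-based patterns was introduced in~\cite{HP15}; see also the journal version~\cite{HP17}. Hartig and P\'erez~\cite{LDQL} give a sufficient condition for Web-safeness in the language LDQL. Other work develops search strategies for PPs over the Web~\cite{Baier} or measures how many logged queries can be answered by link traversal~\cite{Fafalios}. We are not aware of a published completeness theorem for any of these conditions.

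In databases, the closest topic is querying under \emph{access patterns}. There, answerable queries are rewritten into executable ones, for conjunctive and first-order queries~\cite{Li,NL,BLCT}. The logical counterpart is the theorem that a first-order formula is invariant under generated substructures exactly if it is equivalent to a bounded formula~\cite{Feferman,ABM}; see~\cite{AM,BCMV} for recent relatives. The classical first-order results rest on compactness or interpolation and assume invariance on infinite structures as well. We deal with finite structures, two-way regular paths, and multiplicities. Stolboushkin and Taitslin~\cite{ST} showed that a different notion of safety, the finiteness of answers over an interpreted domain, can lack an effective syntax.

We use several known ideas. Enumerating the accessible values by recursion is due to Duschka et al.~\cite{DGL}. Our added document resembles the critical instance used in the study of the chase~\cite{Marnette}. Expressing difference by OPT goes back at least to Angles and Gutierrez~\cite{AG}, and Kaminski and Kostylev~\cite{KK} combine conflicting bindings with tilings in an undecidability proof for SPARQL. Finally, first-order axioms that force reachability only in finite structures underlie the classical counterexamples to preservation theorems in the finite~\cite{Gurevich}.

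\section{Formal Framework}\label{sec:framework}

This section recalls the language and its semantics, and characterizes Web-safeness by an invariance property.

\subsection{Preliminaries}

An \emph{RDF term} is an IRI, a blank node or a literal. \emph{PP expressions} are given by
\[
e \;=\; b \;\mid\; \inv e \;\mid\; e/e \;\mid\; (e\,|\,e) \;\mid\; e^* ,
\]
where $b$ is a \emph{basic expression}. A basic expression is either an IRI, which \emph{matches} itself, or a negated property set $!(u_1|\dots|u_n)$, which matches all IRIs except $u_1,\dots,u_n$. A \emph{PP pattern} has the form $\tp{\alpha,e,\beta}$, where $\alpha$ and $\beta$ are IRIs, literals or variables. It is \emph{atomic} if $e$ is basic or of the form $e_1^*$, and it is a \emph{triple pattern} if $e$ is an IRI. \emph{Graph patterns} are built from PP patterns by AND, UNION and OPT.

We write $\Var(P)$ for the variables of $P$. The set $\SBV(P)$ of \emph{strongly bound variables} is $\Var(P)$ for a PP pattern, $\SBV(P_1)\cup\SBV(P_2)$ for $P_1\AND P_2$, $\SBV(P_1)\cap\SBV(P_2)$ for $P_1\UNION P_2$, and $\SBV(P_1)$ for $P_1\OPT P_2$.

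A \emph{query} has the form $\mathsf{SELECT}\ Y\ P$ or $\mathsf{SELECT\ DISTINCT}\ Y\ P$ with $Y\subseteq\Var(P)$. We identify $P$ with $\mathsf{SELECT}\ \Var(P)\ P$. The \emph{constants} of a query are the IRIs and literals that occur in it in a position $\alpha$ or $\beta$.

Each basic expression $b$ gives a \emph{forward letter} $b$ and a \emph{backward letter} $b^-$. For a word $z$ of such letters, $z^{-1}$ is obtained by reversing $z$ and changing the direction of every letter. An expression $e$ defines a regular language $L(e)$ as usual, with $L(\inv e)=\{z^{-1}\mid z\in L(e)\}$. A word is \emph{forward} if all its letters are. If a set of triples contains $\tp{s,p,o}$ and $b$ matches $p$, then it has a $b$-step from $s$ to $o$ and a $b^-$-step from $o$ to $s$. A \emph{$z$-walk} is a sequence of consecutive steps that spells $z$.

\subsection{Data Model and Query Semantics}

A \emph{Web of Linked Data}, or \emph{Web}, is a tuple $W=\tp{D,\mathit{data},\mathit{adoc}}$. Here $D$ is a finite set of documents, $\mathit{data}$ assigns a finite set of triples to each document, and the partial map $\mathit{adoc}$ gives the document that a lookup of an IRI retrieves. As in~\cite{HP15}, there are no further conditions. The \emph{context triples} of $W$ are
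\[
G(W)=\{\tp{s,p,o}\mid \mathit{adoc}(s)\text{ is defined and }\tp{s,p,o}\in\mathit{data}(\mathit{adoc}(s))\}.
\]
For a finite set $G$ of triples whose subjects are IRIs, $\Web(G)$ is the Web in which each subject retrieves a document of its own, containing exactly its triples in $G$. All other lookups fail.

Let $T(W)$ consist of the subjects and objects of all triples in $W$ and the constants of the query being evaluated.\footnote{This set matters only for paths of length zero between two variables. In~\cite{HP15} it is called $\mathrm{terms}(W)$ and is not defined further. Including the constants is the usual active-domain convention. It agrees with the algorithm of~\cite{HP15}, which matches the empty path at every bound value.} The result $\ev{P}{W}$ is a multiset of \emph{solutions}, which are partial maps from variables to terms. We put $\mu(c)=c$ for constants $c$.
\begin{itemize}
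\item The solutions of an atomic pattern $\tp{\alpha,e,\beta}$ are the maps $\mu$ from its variables to $T(W)$ such that $G(W)$ has a $z$-walk from $\mu(\alpha)$ to $\mu(\beta)$ for some $z\in L(e)$. Each has multiplicity one.
\item $\tp{\alpha,\inv e,\beta}$ is evaluated as $\tp{\beta,e,\alpha}$, and $\tp{\alpha,(e_1|e_2),\beta}$ as $\tp{\alpha,e_1,\beta}\UNION\tp{\alpha,e_2,\beta}$. The pattern $\tp{\alpha,e_1/e_2,\beta}$ is evaluated as $\tp{\alpha,e_1,?v}\AND\tp{?v,e_2,\beta}$, with a fresh variable $?v$ that is then projected away.
\item AND is the multiset join $\Join$, and UNION is the multiset sum $\sqcup$. OPT maps $M_1,M_2$ to $(M_1\Join M_2)\sqcup(M_1\setminus M_2)$. Here $M_1\setminus M_2$ keeps the solutions of $M_1$ that are \emph{compatible} with no solution of $M_2$; two maps are compatible if they agree on their common variables.
\item SELECT is multiset projection, and DISTINCT sets all multiplicities to one.
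\end{itemize}
Every solution of $P$ binds all of $\SBV(P)$. Two queries are \emph{equivalent} if they have the same result over every Web. The next fact follows directly from the definitions.

\begin{fact}\label{fact:private}
A variable that occurs in only one operand of AND, UNION or OPT may be projected away before or after the operator is applied, with the same result.
\end{fact}

\subsection{Web-Safeness}

\begin{definition}[\cite{HP15}]
A query $Q$ is \emph{Web-safe} if some algorithm computes $\ev{Q}{W}$ for every Web $W$, where its only access to $W$ is a finite number of lookups.
\end{definition}

\begin{example}
The pattern $P=\tp{\cst{Bob},\cst{knows},?x}\AND\tp{?x,\cst{wrote}/\inv\cst{wrote},?y}$ asks for Bob's friends and their coauthors. It is not Web-safe, since any unknown IRI might claim to be a coauthor. The query $\mathsf{SELECT\ DISTINCT}\ \{?x\}\ P$ is Web-safe, since it returns the friends who wrote something.
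\end{example}

Fix a query $Q$. A triple of $G(W)$ is \emph{relevant} if some basic expression of $Q$ matches its predicate. Let $N$ be the least set that contains the constants of $Q$ and contains the object of every relevant triple whose subject is in $N$. We call its elements \emph{reachable}. Let $R$ be the set of relevant triples with a subject in $N$, and let $W^\circ=\Web(R)$. Note that $T(W^\circ)=N\subseteq T(W)$.

\begin{lemma}\label{lem:invariance}
$Q$ is Web-safe if and only if $\ev{Q}{W}=\ev{Q}{W^\circ}$ for every Web $W$.
\end{lemma}

\begin{proof}
If the equation holds, we can collect $R$ by looking up the IRIs in $N$ and then evaluate $Q$ locally.

Conversely, take an algorithm for $Q$, and let $F$ be the finite set of IRIs that it looks up on $W^\circ$. Choose a permutation $\sigma$ of the IRIs that fixes those in $N$ and moves those in $T(W)\setminus N$ to IRIs outside $F$. Let $\sigma$ fix all other terms, and apply it to the subjects and objects of triples only. Let $G'$ be the image of the set of relevant triples. Let $W'$ be $\Web(G')$ together with one more document, which no IRI retrieves and which holds the images of all triples in $W$.

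The result of $Q$ depends only on the relevant triples and on $T(W)$, and $\sigma$ fixes the constants. Hence $\ev{Q}{W'}=\sigma(\ev{Q}{W})$. Looking up an IRI in $N$ has the same outcome in $W'$ and in $W^\circ$, and looking up an IRI in $F\setminus N$ fails in both. So the algorithm runs identically on the two Webs, and $\ev{Q}{W'}=\ev{Q}{W^\circ}$. This multiset mentions only terms in $N$, which $\sigma$ fixes. Thus $\ev{Q}{W}=\ev{Q}{W^\circ}$. \qed
\end{proof}

\section{A Complete Syntax for Web-Safe Queries}\label{sec:complete}

We now define the safe syntax, state the completeness theorem, and develop the rewriting that proves it.

\subsection{Definition}

\begin{definition}\label{def:forward}
A graph pattern is \emph{forward given} a set $X$ of variables if it is
\begin{enumerate}
\item $\tp{\alpha,f,\beta}$, where $f$ contains no inverse and $\alpha$ is a constant or in $X$;
\item $P_1\AND P_2$, where $P_1$ is forward given $X$ and $P_2$ is forward given $X\cup\SBV(P_1)$;
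\item $P_1\UNION P_2$, where $P_1$ and $P_2$ are forward given $X$; or
\item $P_1\OPT P_2$, where $P_1$ is forward given $X$ and $P_2$ is forward given $\SBV(P_1)$.
\end{enumerate}
A pattern is \emph{forward} if it is forward given $\emptyset$. A query is \emph{forward} if its pattern is.
\end{definition}

This property can be checked in polynomial time, and it is preserved when $X$ grows. In particular, forward patterns are closed under AND, UNION and OPT. The definition is modeled on the test $\CBV(P\,|\,\emptyset)=\Var(P)$ of~\cite{HP15}, where $\CBV$ denotes the conditionally Web-bounded variables.

\begin{note}
We cannot take that test itself as our syntax, because in the form stated in~\cite{HP15} it accepts some patterns that are not Web-safe. One is $\tp{a,\inv p/p,c}$, which passes because it has no variables. Another is
\[
\tp{a,p,?x}\AND\bigl(\tp{a,q,?y}\OPT\tp{?x,r,?y}\bigr).
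\]
This pattern has a solution over the context triples $\tp{a,p,u}$ and $\tp{a,q,v}$. It loses the solution when $\tp{u',r,v}$ is added for an unreachable $u'$. For this reason, item~4 above does not pass $X$ on to $P_2$.
\end{note}

\begin{theorem}\label{thm:complete}
Every forward query is Web-safe. Conversely, from every query $Q$ one can compute a forward query $Q^{\rightarrow}$ such that $Q$ is Web-safe if and only if $Q$ and $Q^{\rightarrow}$ are equivalent. Moreover, the graph pattern $P'$ of $Q^{\rightarrow}$ satisfies $\CBV(P'\,|\,\emptyset)=\Var(P')$.
\end{theorem}

The first claim rests on the following lemma, which we use again in Section~\ref{sec:restricted}.

\begin{lemma}\label{lem:sound}
Let $P$ be a subpattern of $Q$ that is forward given $X$. Let $\nu$ be a map with values in $N$ whose domain includes $X$. Then $P$ has the same solutions compatible with $\nu$ over $W$ and over $W^\circ$, with the same multiplicities, and their values lie in $N$.
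\end{lemma}

\begin{proof}
We use induction on $P$. For a PP pattern, the walks in question start in $N$ and go forward. They use only triples of $R$, and all their nodes lie in $N$, which is contained in both $T(W)$ and $T(W^\circ)$. The case of UNION is immediate.

For AND and OPT, the hypothesis shows that the solutions $\mu_1$ of $P_1$ compatible with $\nu$ are the same over both Webs and have values in $N$. They bind $\SBV(P_1)$. For AND, apply the hypothesis to $P_2$ and $\nu\cup\mu_1$. For OPT, apply it to $P_2$ and $\mu_1$. It follows that $\mu_1$ has the same join partners over both Webs, so it is extended, or left unextended, in the same way. \qed
\end{proof}

\subsection{Saturating the Web}

Fix $Q$ and a finite set $\Lambda$ of IRIs that contains a match for each basic expression of $Q$. For a Web $W$, take an IRI $h\notin T(W)$, the \emph{hub}, and define the \emph{saturated Web}
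\[
W^+=\Web\bigl(R\cup\{\tp{h,p,v}\mid p\in\Lambda,\ v\in N\cup\{h\}\}\bigr).
\]
Then $T(W^+)=N\cup\{h\}$. The hub is not reachable, so $(W^+)^\circ=W^\circ$. Two applications of Lemma~\ref{lem:invariance} give
\begin{equation}\label{eq:saturate}
\ev{Q}{W}=\ev{Q}{W^+}\qquad\text{if $Q$ is Web-safe.}
\end{equation}

\begin{example}
The pattern $\tp{?x,(\cst{wrote}/\inv\cst{wrote})^*,?y}$ asks for chains of coauthors. In $W^+$ the hub wrote everything. Two reachable persons are therefore connected exactly if they are equal or both wrote something. No backward search is left.
\end{example}

To state this effect in general, we use \emph{path formulas}. These are first-order formulas without equality, built from $\top$, $\bot$ and atoms $f(\alpha,\beta)$. Here $f$ is an inverse-free expression over the basic expressions of $Q$, and $\alpha,\beta$ are variables or constants of $Q$. Over a Web $W$, all variables range over $N$, and $f(u,v)$ holds if $G(W)$ has a $z$-walk from $u$ to $v$ with $z\in L(f)$.

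\begin{lemma}\label{lem:hub}
Let $A$ be an atomic pattern over the basic expressions and constants of $Q$, and let $H\subseteq\Var(A)$. One can compute a path formula $\varphi_{A,H}$, with free variables in $\Var(A)\setminus H$, that has the following property. For every Web $W$ and every $\mu:\Var(A)\to N\cup\{h\}$ with $\mu^{-1}(h)=H$,
\[
\mu\in\ev{A}{W^+}\quad\text{if and only if}\quad\mu\text{ satisfies }\varphi_{A,H}\text{ over }W.
\]
\end{lemma}

\paragraph{Proof idea.}
Suppose that a word has a backward letter somewhere before a forward letter. A walk for this word can enter the hub with the first backward letter and stay there until the last forward letter. What remains to be checked is one forward walk from each endpoint. Any other word describes two forward walks that meet. Both conditions can be read off an automaton for the expression. The empty word needs a separate argument, because the language has no equality test. The full proof is in Appendix~\ref{app:hub}.

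\subsection{The Rewriting}

Next we turn path formulas into patterns, with exact control of multiplicities. Fix two distinct literals $\cst0,\cst1$ and an IRI $p_0$. We write $\bind{?z}{0}$ for $\tp{\cst0,p_0^*,?z}$ and $\bind{?z}{1}$ for $\tp{\cst1,p_0^*,?z}$. A literal is never a subject, so each of these forward patterns has exactly one solution. For a fresh variable $?z$, put
\begin{equation}\label{eq:diff}
P_1\DIFF P_2\;=\;\bigl(P_1\OPT(P_2\AND\bind{?z}{0})\bigr)\AND\bind{?z}{1}.
\end{equation}
A solution of $P_1$ that has a join partner in $P_2$ receives $?z=\cst0$ and is then discarded. Every other solution receives $?z=\cst1$ and keeps its multiplicity. Up to $?z$, the result is thus $\ev{P_1}{W}\setminus\ev{P_2}{W}$.

\begin{lemma}\label{lem:compile}
Let $\varphi$ be a path formula whose free variables are in the finite set $Z$. One can compute a forward pattern $\Sat(\varphi,Z)$ whose projection to $Z$ consists, over every Web, of the maps $Z\to N$ that satisfy $\varphi$, each with multiplicity one.
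\end{lemma}

\begin{proof}
Auxiliary variables are chosen fresh in every copy of a subpattern. Let $c_1,\dots,c_k$ be the constants of $Q$, let $\mathit{any}$ be the alternation of its basic expressions, and let $C_i=\tp{c_i,\mathit{any}^*,?x}$. Define $\Dom(?x)$ as the UNION of the patterns
\[
(\cdots(C_i\DIFF C_1)\cdots)\DIFF C_{i-1}\qquad(1\le i\le k),
\]
or as the unsatisfiable pattern $\tp{\cst0,p_0,?x}$ if $k=0$. This forward pattern strongly binds $?x$ and returns each element of $N$ exactly once. For a set $Z$, let $\Dom(Z)$ be the AND of these patterns for the variables in $Z$, and let $\Dom(\emptyset)=\bind{?z}{0}$.

We now build, for each formula $\psi$ with set $Z_\psi$ of free variables, a forward pattern $S_\psi$. Its projection to $Z_\psi$ will consist of the satisfying assignments, with arbitrary multiplicities. It suffices to treat $\top$, atoms, $\wedge$, $\neg$ and $\exists$:
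\begin{align*}
S_\top&=\Dom(\emptyset), & S_{f(\alpha,\beta)}&=\Dom(Z_{f(\alpha,\beta)})\AND\tp{\alpha,f,\beta},\\
S_{\psi\wedge\chi}&=S_\psi\AND S_\chi, & S_{\neg\psi}&=\Dom(Z_\psi)\DIFF S_\psi .
\end{align*}
The pattern $S_{\exists x\,\psi}$ is $\Dom(?x)\AND S_\psi$ with $?x$ renamed to a fresh variable. Correctness follows by induction. Finally, put $\Sat(\varphi,Z)=\Dom(Z)\DIFF S_{\neg\varphi}$. This pattern inherits multiplicity one from $\Dom(Z)$. \qed
\end{proof}

We can now prove the theorem.

\begin{proof}[Theorem~\ref{thm:complete}]
Forward queries are Web-safe by Lemma~\ref{lem:sound} with the empty map $\nu$, together with Lemma~\ref{lem:invariance}. Hence every query that is equivalent to a forward query is Web-safe too.

Let $Q$ have the pattern $P$ and the selected variables $Y$. Unfold the inverses, alternations and sequences outside stars as in the semantics, but keep the fresh variables. By Fact~\ref{fact:private} the query stays equivalent. So we may assume that all PP patterns in $P$ are atomic.

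We simulate the evaluation over $W^+$ by a pattern over $W$. Any fixed name for the hub might occur in $W$, so we give each variable $?x$ of $P$ a fresh \emph{flag} $?\hat x$. For a map $\mu$ with values in $N\cup\{h\}$, let $\mathrm{enc}(\mu)$ bind $(?x,?\hat x)$ to $(\mu(?x),\cst0)$ if $\mu(?x)\in N$, and to $(\cst1,\cst1)$ if $\mu(?x)=h$. Both variables stay unbound if $\mu$ does not bind $?x$. This encoding is injective. Two maps are compatible exactly if their encodings are, and in that case $\mathrm{enc}(\mu_1\cup\mu_2)=\mathrm{enc}(\mu_1)\cup\mathrm{enc}(\mu_2)$. Therefore $\mathrm{enc}$ commutes with $\Join$, $\sqcup$ and $\setminus$.

For an atomic pattern $A$ of $P$ and $H\subseteq\Var(A)$, let $A_H$ be the AND of
\begin{itemize}
\item $\Sat(\varphi_{A,H},\Var(A)\setminus H)$,
\item $\bind{?\hat x}{0}$ for each $?x\in\Var(A)\setminus H$, and
\item $\bind{?x}{1}$ and $\bind{?\hat x}{1}$ for each $?x\in H$.
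\end{itemize}
Let $A'$ be the UNION of the at most four patterns $A_H$. By Lemmas~\ref{lem:hub} and~\ref{lem:compile}, $\ev{A'}{W}$ equals $\mathrm{enc}(\ev{A}{W^+})$ once the auxiliary variables are projected away.

Obtain $P'$ from $P$ by replacing each occurrence of an atomic pattern $A$ by $A'$, with fresh auxiliary variables each time. Then $P'$ is forward. By Fact~\ref{fact:private} and induction on $P$, the multiset $\ev{P'}{W}$ equals $\mathrm{enc}(\ev{P}{W^+})$ once the auxiliary variables are projected away.

Let $Q^{\rightarrow}$ be $Q$ with $P'$ in place of $P$. The projection of $\ev{P'}{W}$ to $Y$ is the projection of $\ev{P}{W^+}$ to $Y$ with $h$ replaced by $\cst1$. If $Q$ is Web-safe, then $\ev{Q}{W^+}=\ev{Q}{W}$ by~\eqref{eq:saturate}, and this result does not mention $h$. Hence $\ev{Q^{\rightarrow}}{W}=\ev{Q}{W}$.

Appendix~\ref{app:test} shows that $P'$ passes the test of~\cite{HP15} after a padding that changes neither its result nor its being forward. \qed
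\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:complete} also yields inexpressibility results. The following one shows that the strategy ``crawl first, then evaluate'' cannot be written in SPARQL. This is why the proof adds data to the Web instead of removing it.

\begin{corollary}\label{cor:relativize}
Let $a,s,t,p$ be distinct IRIs. No query returns, for every Web, the result of $\tp{s,(p/\inv p)^*,t}$ over the context triples that can be reached from $a$.
\end{corollary}

\begin{proof}
Such a query would be Web-safe, and so we may take it to be forward. Encode an undirected graph with vertices $s$ and $t$ by $q$-links from $a$ to every vertex, where $q\ne p$, and by $p$-links from each vertex to its incident edges. In these Webs, forward walks have length at most two. On them, a first-order sentence therefore expresses that the forward query has a solution. This sentence would define that $s$ and $t$ are connected, which contradicts the locality of first-order logic~\cite{FSV}. \qed
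\end{proof}

\begin{remark}
The SELECT clause is needed to eliminate inverses. The pattern $\tp{a,p/\inv p,a}$ is Web-safe. Over a Web that consists of $n$ triples $\tp{a,p,u_i}$ with fresh objects, its only solution has multiplicity $n$. Forward walks in this Web have length at most one. So the multiplicities of any fixed inverse-free graph pattern are bounded independently of $n$.
\end{remark}

\section{Web-Safe Queries with Restricted Stars}\label{sec:restricted}

The rewriting puts all predicates of a query under one star, even if the query has no star at all. We now show that no choice of safe syntax avoids such stars.

A query has \emph{width at most $\kappa$} if each of its starred subexpressions mentions at most $\kappa$ IRIs and no negated property set. Width~$0$ means that there is no star. Width~$1$ admits expressions such as $\cst{knows}^*$.

\begin{theorem}\label{thm:nosyntax}
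Let $\kappa\ge0$, and let $\mathcal S$ be a recursively enumerable set of Web-safe queries of width at most $\kappa$. Then some Web-safe graph pattern, built from triple patterns by AND and OPT only, is equivalent to no query in $\mathcal S$.
\end{theorem}

A \emph{tiling system} $\tau$ is a finite set of tiles with a horizontal and a vertical matching relation. We call it \emph{periodic} if it has a correct tiling of $\mathbb Z_n\times\mathbb Z_n$ for some $n\ge1$. Gurevich and Koryakov~\cite{GK} showed that this property is undecidable. It is clearly recursively enumerable, which gives the following.

\begin{fact}\label{fact:tiling}
The non-periodic tiling systems are not recursively enumerable.
\end{fact}

We build a pattern $P_\tau$ that searches the whole Web for a resource $g$ that describes a tiled grid. If $\tau$ is not periodic, every finite grid has a border, and links from the border will lead to $g$.

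Fix $\kappa$ and put $m=\kappa+1$. We use one constant, an IRI $a$. The predicates are $\cst{in}$, $\cst{rim}$, $\cst{eq}$, $\cst{zero}$, $\cst{one}$, one predicate for each tile, and copies $\cst{right}_{ij}$, $\cst{up}_{ij}$, $\cst{back}_{ij}$ for $i,j\in\mathbb Z_m$. In formulas, $p(x,y)$ means $\tp{x,p,y}\in G(W)$. We write $\cst{right}(x,y)$ for the disjunction over all copies, and likewise for $\cst{up}$ and $\cst{back}$. The \emph{cells} of $g$ are the terms $x$ with $\cst{in}(g,x)$. A cell $x$ \emph{has tile} $t$ if $t(x,x)$. Let $\Phi_\tau$ be the equality-free first-order sentence, with all quantifiers ranging over the cells, that states the following.
\begin{enumerate}
\item[(a)] $\cst{eq}$ is an equivalence relation. Every cell has exactly one tile, and equivalent cells have the same tile.
\item[(b)] For $d\in\{\cst{right},\cst{up}\}$: if $d(x,y)$, $d(x',y')$ and $\cst{eq}(x,x')$, then $\cst{eq}(y,y')$.
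\item[(c)] For $d\in\{\cst{right},\cst{up}\}$: if $d(x,y)$, then $\cst{back}(y,x)$, and the tiles of $x$ and $y$ match in direction $d$.
\item[(d)] For every $x$ without $\cst{rim}(a,x)$ there are $y,y',w$ with $\cst{right}(x,y)$, $\cst{up}(x,y')$, $\cst{up}(y,w)$ and $\cst{right}(y',w)$.
\end{enumerate}

Translate $\Phi_\tau$ into a pattern $S_\tau$ by the rules for $S_\psi$ in the proof of Lemma~\ref{lem:compile}, with two changes. First, $\Dom(Z)$ is now the AND of $\tp{?g,\cst{in},?g}$ and of all $\tp{?g,\cst{in},?x}$ with $?x\in Z$. The variable $?g$ is shared by all subpatterns. Second, in~\eqref{eq:diff} we replace $\bind{?z}{0}$ by $\tp{a,\cst{zero},?z}$ and $\bind{?z}{1}$ by $\tp{a,\cst{one},?z}$. Put
\begin{align*}
\mathit{Guard}&=\bigl(\tp{a,\cst{zero},?z_0}\AND\tp{a,\cst{one},?z_1}\bigr)\OPT\bigl(\tp{a,\cst{zero},?g}\AND\tp{a,\cst{one},?g}\bigr),\\
P_\tau&=\mathit{Guard}\AND S_\tau .
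\end{align*}
The pattern $P_\tau$ uses only triple patterns, AND and OPT. It strongly binds $?g$. It is forward given $\{?g\}$, because the left operand of every OPT in $S_\tau$ strongly binds $?g$.

\begin{lemma}\label{lem:safe}
If $\tau$ is not periodic, then $P_\tau$ is Web-safe.
\end{lemma}

\begin{proof}
We show that, over every Web, every solution binds $?g$ to an element of $N$. Lemma~\ref{lem:sound}, applied to the maps $\{?g\mapsto u\}$ with $u\in N$, then gives $\ev{P_\tau}{W}=\ev{P_\tau}{W^\circ}$, and Lemma~\ref{lem:invariance} applies.

Let $O_0$ and $O_1$ be the sets of $\cst{zero}$- and $\cst{one}$-successors of $a$. If one of them is empty, there is no solution. If they intersect, then $\mathit{Guard}$ binds $?g$ to an element of $O_0\cap O_1\subseteq N$. Otherwise, the modified pattern~\eqref{eq:diff} computes the difference correctly, up to multiplicities. By induction on formulas, each solution of $S_\tau$ then binds $?g$ to a term $g$ that is one of its own cells and whose cells satisfy $\Phi_\tau$.

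Suppose that $g\notin N$, and let $U$ be the nonempty set of cells of $g$ outside $N$. No $x\in U$ has $\cst{rim}(a,x)$. By the $\cst{back}$-links in~(c), every cell that is a $\cst{right}$- or $\cst{up}$-successor of a cell in $U$ is in $U$. By~(b) and~(d), $\cst{right}$ and $\cst{up}$ induce total functions $r$ and $u$ on the finite set $U/\cst{eq}$, and these functions commute. Choose $n\ge1$ with $r^{2n}=r^n$ and $u^{2n}=u^n$. Give position $(i,j)$ the tile of $r^{n+i}u^{n+j}[g]$. By~(a) and~(c) this is a correct tiling of $\mathbb Z_n\times\mathbb Z_n$, a contradiction. \qed
\end{proof}

Equivalence to $P_\tau$ involves infinitely many Webs. The next lemma shows that, for a Web-safe query of bounded width, agreement with $P_\tau$ on finitely many Webs already proves that $\tau$ is not periodic.

\begin{lemma}\label{lem:tests}
From $\tau$ and a query $Q$ of width at most $\kappa$, one can compute a Web $W_0$ and a finite set $\mathcal W$ of Webs with the following properties.
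\begin{enumerate}
\item $P_\tau$ has no solution over $W_0$, and has a solution over every Web in $\mathcal W$.
\item If $Q$ is Web-safe, has no solution over $W_0$, and has a solution over every Web in $\mathcal W$, then $\tau$ is not periodic.
\end{enumerate}
\end{lemma}

\paragraph{Proof idea.}
The Web $W_0$ consists of many copies of all correctly tiled squares of a suitable size, and $a$ links to their borders. Each Web in $\mathcal W$ makes the center of one square the resource $g$. If $\tau$ is periodic, we add a large torus and move $g$ into it. A query of bounded width is too local to notice this change. But the torus is unreachable, so a Web-safe query must answer as over $W_0$. The full proof is in Appendix~\ref{app:tests}.

\begin{proof}[Theorem~\ref{thm:nosyntax}]
Say that $Q$ \emph{passes for $\tau$} if it has no solution over $W_0$ and a solution over every Web in $\mathcal W$. This is decidable. Suppose that every Web-safe pattern $P_\tau$ has an equivalent in $\mathcal S$. If $\tau$ is not periodic, then some $Q\in\mathcal S$ passes for $\tau$, by Lemma~\ref{lem:safe} and Lemma~\ref{lem:tests}(1). Conversely, if some $Q\in\mathcal S$ passes for $\tau$, then $\tau$ is not periodic, by Lemma~\ref{lem:tests}(2). By enumerating $\mathcal S$ we can thus enumerate the non-periodic systems, which contradicts Fact~\ref{fact:tiling}. \qed
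\end{proof}

\begin{corollary}
Web-safeness is undecidable, and not even recursively enumerable, for graph patterns built from triple patterns by AND and OPT.
\end{corollary}

\begin{proof}
Otherwise the Web-safe patterns of this kind would form a set $\mathcal S$ that contradicts Theorem~\ref{thm:nosyntax}. \qed
\end{proof}

\begin{remark}\label{rem:depth}
Let $\tau$ tile the plane, but not periodically~\cite{Berger}. Then $P_\tau$ is Web-safe, and there are correctly tiled squares of every size. So the result of this star-free pattern depends on documents arbitrarily far from its only constant. A rewriting that works for all Web-safe queries must therefore introduce unbounded traversal.
\end{remark}

\section{Concluding Remarks and Future Work}\label{sec:conclusion}

Over finite Webs and under context-based semantics, the forward queries express exactly the Web-safe SELECT queries over AND, UNION, OPT and property paths. A language for Linked Data can thus guarantee feasibility by a simple syntactic check and still contain every feasible query of this kind. If stars have bounded width, no decidable check achieves this.

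We leave three questions open. First, our rewriting adds variables and relies on SELECT to hide them. We do not know whether graph patterns without SELECT have a complete decidable class of Web-safe patterns; such a class would have to admit some inverses. Second, the rewriting may visit every document that is reachable through the predicates of the query. Remark~\ref{rem:depth} shows that unbounded traversal is sometimes necessary, but more economical rewritings for common fragments would be useful. Third, saturation may also apply to nested path expressions and to documents that list some of their incoming links.

\appendix

\section{Proof of Lemma~\ref{lem:hub}}\label{app:hub}

Let $A=\tp{\alpha,e,\beta}$. We use two properties of $W^+$. First, a forward walk that starts in $N$ stays in $N$, and these walks are the same in $W^+$ and in $W$. Second, each backward letter can step from any element of $N\cup\{h\}$ to $h$, and each forward letter can step from $h$ to any element of $N\cup\{h\}$.

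Let $K$ be a regular set of forward words. If $K\setminus\{\varepsilon\}$ is nonempty, it is defined by an inverse-free PP expression, by the usual elimination of $\emptyset$ and $\varepsilon$ from regular expressions. By splitting on the last letter, we can choose this expression as an alternation of expressions $b$ and $f/b$ with $b$ basic. Write $\dot K(x,y)$ for the corresponding atom, or for $\bot$ if $K\subseteq\{\varepsilon\}$. Let $\Has_K(x)$ be $\top$ if $\varepsilon\in K$, and $\exists y\,\dot K(x,y)$ otherwise.

Take a finite automaton for $L(e)$ without $\varepsilon$-transitions in which every state lies on an accepting run. For a state $q$, let $I_q$ be the set of forward words that lead from an initial state to $q$. Let $F_q$ be the set of forward words $w$ such that $w^{-1}$ leads from $q$ to a final state. Both sets are effectively regular. The set $H$ determines which of the following cases applies.

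\paragraph{Case 1: $\mu(\alpha)=\mu(\beta)=h$.}
Every word can be walked on the loops at $h$, and $L(e)$ is nonempty. We take $\top$.

\paragraph{Case 2: $\mu(\alpha)\in N$ and $\mu(\beta)=h$.}
A walk from $N$ to $h$ needs a backward letter. Conversely, once the forward prefix of a word with a backward letter has been walked, the walk can step to $h$ and stay there. We take the disjunction of $\Has_{I_q}(\alpha)$ over all states $q$ with an outgoing backward transition.

\paragraph{Case 3: $\mu(\alpha)=h$ and $\mu(\beta)\in N$.}
By symmetry, we take the disjunction of $\Has_{F_q}(\beta)$ over all states $q$ with an incoming forward transition.

\paragraph{Case 4: $\mu(\alpha),\mu(\beta)\in N$.}
We take $\varphi_1\vee\varphi_2\vee\varphi_3$, with one disjunct for each of three kinds of words.

\smallskip
(i) Suppose that $z$ has a backward letter somewhere before a forward letter. Then $z=v\,z'\,w^{-1}$, where $v$ and $w$ are forward, and $z'$ begins with a backward letter and ends with a forward letter. In $W^+$ there is a $z'$-walk through $h$ between any two elements of $N$. So there is a $z$-walk from $\mu(\alpha)$ to $\mu(\beta)$ exactly if a $v$-walk starts at $\mu(\alpha)$ and a $w$-walk starts at $\mu(\beta)$. The words of this kind are therefore covered exactly by
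\[
\varphi_1=\bigvee_{(q,q')}\Has_{I_q}(\alpha)\wedge\Has_{F_{q'}}(\beta),
\]
where $(q,q')$ ranges over the pairs of states such that some word $z'$ of the above form leads from $q$ to $q'$.

\smallskip
(ii) Every other nonempty word is $v\,w^{-1}$ with $v,w$ forward and not both empty. These words are covered exactly by the disjunction $\varphi_2$, over all states $q$, of the formulas
\[
\exists y\,\bigl(\dot I_q(\alpha,y)\wedge\dot F_q(\beta,y)\bigr),\qquad
\dot I_q(\alpha,\beta)\ \text{ if }\varepsilon\in F_q,\qquad
\dot F_q(\beta,\alpha)\ \text{ if }\varepsilon\in I_q .
\]

(iii) The empty word remains. If $e$ is basic, let $\varphi_3=\bot$. Otherwise $e$ is a star. We need a formula $\varphi_3$ that implies $\mu(\alpha)=\mu(\beta)$, and that holds whenever $\mu(\alpha)=\mu(\beta)$ and $\varphi_1\vee\varphi_2$ fails. If $\alpha$ and $\beta$ are both constants, we take $\top$ or $\bot$ according to whether they are equal. So assume that one of them is a variable.

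For a nonempty forward word $w$, put $K=L(w^*)$ and
\[
E_w(x,y)=w^*(x,y)\wedge\neg\dot K(x,y).
\]
This formula holds exactly if $x=y$ and there is no closed $w^i$-walk at $x$ for any $i\ge1$. In particular it is symmetric, so we may put a variable in its second position.

Fix a nonempty word $z\in L(e)$; every PP expression has one. Let $v$ and $w$ be the longest forward prefixes of $z$ and of $z^{-1}$. Let $\varphi_3$ be $E_v(\alpha,\beta)\vee E_w(\alpha,\beta)$, where a disjunct is omitted if its word is empty. Then $\varphi_3$ implies $\mu(\alpha)=\mu(\beta)$.

Now suppose that $\mu(\alpha)=\mu(\beta)=u$ and that $\varphi_3$ fails. Then each nonempty one of $v,w$ has a positive power that labels a closed walk at $u$. If all letters of $z$ have the same direction, then $z=v$ or $z^{-1}=w$. So there is a closed $z^i$-walk at $u$ with $i\ge1$. Since $z^i\in L(e)$, the formula $\varphi_2$ holds. Otherwise $zz\in L(e)$ is a word of kind~(i), with the outer parts $v$ and $w^{-1}$. A $v$-walk and a $w$-walk both start at $u$, so $\varphi_1$ holds. \qed

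\section{The Rewriting Passes the Test of Hartig and Pirr\`o}\label{app:test}

We refer to the numbered lines of the definition of $\CBV$ in~\cite{HP15}. First we pad $P'$, from the inside out, so that the two operands of each UNION have the same variables. To add a missing variable $?y$ to an operand $P_1$, replace $P_1$ by $P_1\OPT\tp{\cst0,p_0,?y}$. The new PP pattern has no solutions. So the result and the strongly bound variables are unchanged, and the pattern stays forward.

Let $f$ be inverse-free, let $\alpha$ be a constant or in $X$, and let $\beta$ be a variable. Then $\CBV(\tp{\alpha,f,\beta}\,|\,X)$ contains all variables of the pattern, by induction on $f$. Use line~1 for basic expressions, line~4 for stars, lines~7 and~14 for alternations, and lines~8 and~11 for sequences. The same lines give the claim for a constant $\beta$ if $f$ is an alternation of expressions $b$ and $f'/b$. By the choices in Appendix~\ref{app:hub}, every PP pattern of $P'$ with a constant $\beta$ has this form.

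It now follows by induction that $\CBV(P_1\,|\,X)=\Var(P_1)$ for every subpattern $P_1$ of $P'$ and every $X$ given which $P_1$ is forward. For AND use line~11. For UNION use line~14 and the padding. For OPT use line~16, and the fact that a pattern stays forward when the given set grows. The case $P_1=P'$ and $X=\emptyset$ is the claim. \qed

\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

We use Hanf's locality theorem in the threshold form of Fagin, Stockmeyer and Vardi.

\begin{fact}[\cite{FSV}]\label{fact:hanf}
From $k$ and $d$ one can compute $\rho,\theta\ge1$ with the following property. Let two finite relational structures have degree at most $d$. Suppose that each isomorphism type of $\rho$-neighborhoods occurs equally often in both, or at least $\theta$ times in each. Then Duplicator wins the $k$-round Ehrenfeucht--Fra\"\i ss\'e game on them.
\end{fact}

\paragraph{Grid Webs.}
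A \emph{square} is a correctly tiled square block of $\mathbb Z^2$ whose lower left corner lies in $\{0,\dots,m-1\}^2$. A \emph{torus} is a correctly tiled $\mathbb Z_n\times\mathbb Z_n$, where $n$ is a multiple of $m$. Take a finite disjoint union of squares and tori in which at most one cell $g$ is \emph{marked}. Name the cells by IRIs other than $a$ and the constants of $Q$. The associated \emph{grid Web} is $\Web(G)$, where $G$ consists of the following triples:
\begin{itemize}
\item for a cell with coordinates $(i,j)$ modulo $m$: a $\cst{right}_{ij}$-link to its right neighbor, an $\cst{up}_{ij}$-link to its upper neighbor, and $\cst{back}_{ij}$-links to its left and lower neighbors, as far as these neighbors exist;
\item $\tp{x,\cst{eq},x}$ and $\tp{x,t,x}$ for each cell $x$ with tile $t$;
\item $\tp{a,\cst{rim},x}$ for each cell $x$ on the border of a square;
\item $\tp{a,\cst{zero},\cst0}$ and $\tp{a,\cst{one},\cst1}$;
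\item $\tp{g,\cst{in},x}$ for every cell $x$, if there is a marked cell $g$.
\end{itemize}
We view a grid Web $W$ as a structure with universe $T(W)$. It has one binary relation for each predicate, and names for $a$, $\cst0$, $\cst1$ and the constants of $Q$.

\paragraph{Claim.}
One can compute a first-order sentence $\psi$ that holds in a grid Web exactly if $Q$ has a solution over it.

\smallskip
Consider a starred subexpression of $Q$, with an $\varepsilon$-free automaton that has $s$ states. The boundaries between adjacent columns fall into $m$ residue classes, and so do those between adjacent rows. Each copy of $\cst{right}$, $\cst{up}$ or $\cst{back}$ crosses at most one class of each kind. The expression mentions fewer than $m$ predicates, so these links never cross some class of each kind. All other links are loops or are incident with $a$ or $g$. Hence a part of a walk that avoids $a$ and $g$ stays within a set of at most $m^2$ nodes.

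A shortest accepted walk between two given nodes visits each node at most $s$ times. It visits $a$ and $g$ at most $2s$ times in total, and so its length is at most $(2s+1)(m^2s+1)$. Thus every atomic pattern is defined, on all grid Webs, by one computable first-order formula with equality. Here a negated property set becomes a disjunction over the finitely many predicates above. By induction we obtain, for each subpattern and each set of variables, a formula that describes the solutions with that domain. This proves the claim.

\paragraph{The test Webs.}
Let $k$ be the quantifier rank of $\psi$, and take $\rho$ and $\theta$ from Fact~\ref{fact:hanf} for $k$ and $d=4$. Let $W_0$ be the unmarked grid Web that consists of $\theta+1$ copies of every square of side $4\rho+3$. For each center $g$ of one of these squares, let $W_g$ be the same grid Web with $g$ marked. Let $\mathcal W$ be the set of all $W_g$; it is empty if there is no such square.

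The Web $W_0$ has no $\cst{in}$-links, so $P_\tau$ has no solution over it. In $W_g$, the sets of $\cst{zero}$- and $\cst{one}$-successors of $a$ are nonempty and disjoint, $g$ is one of its own cells, and its cells satisfy $\Phi_\tau$. So $P_\tau$ has a solution over $W_g$. This proves~(1).

\paragraph{Proof of (2).}
Let $Q$ be as in~(2), and suppose that $\tau$ is periodic. Then there is a torus of side greater than $4\rho+3$. Obtain a grid Web $W'$ from $W_0$ by adding this torus and marking one of its cells $g'$. All new triples have their subject in the torus. No constant of $Q$ lies in the torus, and no triple of $W_0$ leads into it. Hence $(W')^\circ=W_0^\circ$, and by Lemma~\ref{lem:invariance}, $Q$ has no solution over $W'$.

The block of side $4\rho+3$ around any torus cell agrees with one of our squares, both in its tiles and in its coordinates modulo $m$. Let $g$ be the center of a square that agrees with the block around $g'$. Let $\mathfrak A$ and $\mathfrak B$ be the structures on the cells of $W_g$ and of $W'$, without the relation $\cst{in}$, but with unary relations for the border cells and for the marked cell. Both have degree at most~$4$. We compare their $\rho$-neighborhoods.

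The balls of radius $2\rho$ around $g$ and $g'$ contain no border cell and are isomorphic. So the types that contain the marked cell occur equally often in $\mathfrak A$ and $\mathfrak B$. The count of any other type can differ only if this type occurs in $\mathfrak B$ at a cell of the torus or of the square of $g$. In both cases the type occurs in some unmarked square. It then occurs at least $\theta$ times in each structure, since both contain at least $\theta$ unmarked copies of every square.

By Fact~\ref{fact:hanf}, Duplicator wins the $k$-round game on $\mathfrak A$ and $\mathfrak B$. Extend her strategy to $W_g$ and $W'$ by answering each named element with itself. The strategy still wins, because the relations $\cst{in}$ and $\cst{rim}$ are determined by the two unary relations. So $W_g$ and $W'$ agree on $\psi$. Since $Q$ has a solution over $W_g$, it has one over $W'$, a contradiction. \qed

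\end{document}
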